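# Uncontrolled Restless Bandits in Which Bounded Strong Regret Is Achievable, but Not by Any Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the regret that is statistically achievable in an uncontrolled restless bandit problem can be achieved by a computer, and show that it need not be. We construct four finite Markov arms with positive transition probabilities. These are known up to one real parameter, on which they depend affinely with rational coefficients. When the parameter is known, an explicit threshold rule is optimal up to a constant. When it is unknown, one learning policy has bounded strong regret at every value of the parameter. Yet for every algorithm, whatever its running time, there is a fixed value of the parameter at which its strong regret is at least $T^{1/2-o(1)}$ for infinitely many horizons $T$. The exponent $1/2$ is best possible. For the same arms, it is undecidable whether the minimax regret over a given parameter interval is bounded or of order $\sqrt T$.

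## I. Introduction

An uncontrolled restless bandit problem (URBP) has $K$ arms. Each is an independent finite Markov chain that moves at every step, whether or not it is played. The player picks one arm per step, sees its state and collects the reward of that state. In the learning version the transition probabilities are not fully known. Performance is measured by *strong regret*, the loss against the best dynamic policy that knows them.

Tekin and Liu [1] obtained logarithmic strong regret when the transition probabilities are positive, certain beliefs have a unique optimal action, and the exploration constant is large enough. They set computation aside by letting the player solve the average reward optimality equation exactly. They also proposed a variant without the uniqueness assumption. Its bound has a factor that grows with $T$, and they left open how to tune it.

It is natural to regard computation here as a question of efficiency only. Finite horizon dynamic programming solves any known rational instance, so one expects a program with enough time to match any good learning policy. In this paper we show that this is false, and by the largest possible polynomial margin. For one family of four-armed instances with a single unknown parameter, the situation is as follows (Theorem 2).

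| Player | Strong regret |
|---|---|
| Knows the parameter and uses a threshold rule | $O(1)$ |
| Does not know it and may use any policy | $O(1)$ at every parameter |
| Does not know it and must use an algorithm | $O(\sqrt T)$ is attainable; $T^{1/2-o(1)}$ is unavoidable at some fixed parameter, infinitely often |

Thus an existence proof for a policy with logarithmic strong regret cannot in general be turned into an algorithm. The obstacle is neither a lack of information nor the difficulty of planning. To our knowledge this is the first such separation for a finite-state bandit model.

The optimal average reward in our family is a convex function of the parameter. We prove that its breakpoints can be placed by an arbitrary computer program (Theorem 1). The program runs on the *ages* of two arms, that is, on the times since they were last played. We then write a program that simulates every learning algorithm and keeps placing breakpoints where that algorithm has just done badly. The breakpoints have countable closure, and a policy that is given a list of this closure has bounded regret.

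Section II reviews related work and Section III gives the model. Section IV constructs the arms and Section V finds their optimal average reward. Section VI presents the learning policy, and Section VII proves the lower bound and the main theorem. Section VIII concludes.

## II. Related Work

Logarithmic regret was established for iid bandits by Lai and Robbins [2], and for finite Markov decision processes (MDPs) by Burnetas and Katehakis [3]. Boone and Maillard [4] characterized the regret lower bound for communicating MDPs and studied the computational hardness of evaluating it.

For the URBP, Dai et al. [5] obtained near-logarithmic strong regret when the optimal policy lies in a known finite set. Ortner et al. [6] proved a general $\tilde O(\sqrt T)$ bound. Their lower bound of order $\sqrt T$ lets the instance depend on $T$ and applies to all policies. More recently, Barak et al. [7] proved gap-dependent logarithmic regret against the myopic policy. Hira et al. [8] proved a superlogarithmic lower bound for rarely switching learners in a model with unobserved states. None of these results separates algorithms from policies.

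The classical hardness results concern planning. Restless bandits with controlled transitions are PSPACE-hard [9]. The value problem for partially observed MDPs is undecidable [10], even in an ergodic class where the value can be approximated [11]. Such results do not yield regret lower bounds for algorithms with unlimited time, which can plan over any finite horizon.

Gaps between computable and unrestricted learners are known in inductive inference [12], [13], and in PAC and online classification [14], [15]. There the hypothesis class is an infinite object that can be defined directly from programs. Our diagonal argument follows that tradition. The main work is to make finitely many fixed Markov chains carry it out.

We encode computations by multiplication rules, as in Minsky [16] and Conway [17]. Storing a counter in clock values is familiar from timed automata [18]. Our learning policy adapts Cover's test for membership in a countable set [19], and Lemma 8 is a standard two-point argument.

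## III. Problem Formulation and Preliminaries

### A. Problem Formulation and Notations

A *family* consists of finite state spaces, rational state rewards, an initial information state (Section III-B), and transition matrices indexed by $z\in[2,3]$. Every transition probability is positive, as in Assumption 1 of [1], and is an affine function of $z$ with rational coefficients. A family therefore has a finite description. The player knows the family but not $z$.

A *policy* is any map from histories to distributions over arms. An *algorithm* is a policy implemented by a probabilistic Turing machine that halts with probability one on every history. Its running time is unrestricted. Our lower bounds also allow it to receive the horizon as input.

Let $V_T(z)$ be the largest expected reward of any policy over $T$ steps. The strong regret of $\alpha$ is
$$R^\alpha(T;z)=V_T(z)-E^\alpha_z\sum_{t=1}^T r(t).$$
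Rescaling rewards to $[0,1]$ multiplies regret by a constant, so we do not normalize them. The letters $c,C$ denote positive constants that may depend on the family.

### B. Information States and Effective Rewards

We specify arm $k$ by a positive rational stochastic matrix $P_k$, which does not depend on $z$, and two functions $f_k,v_k$ on its states. The actual arm has states $(y,\zeta)$ with $\zeta=\pm1$. It pays $\zeta r_y$, and moves from $(x,\cdot)$ to $(y,\zeta)$ with probability
$$P_k(x,y)\,\frac12\Big(1+\zeta\,\frac{f_k(x)-v_k(y)}{r_y}\Big).\tag{1}$$
The $r_y$ are distinct integers larger than $2\max|f_k(x)-v_k(y)|$, so rewards identify states. Only $f_0$ and $v_0$ will depend on $z$. From now on "state" means $y$, and $\zeta$ is called the *bit*.

As in [1], the *information state* $\xi$ lists the last observed state $x_k$ and the age $\tau_k\ge1$ of each arm. Given the history, the current states are independent with laws $P_k^{\tau_k}(x_k,\cdot)$. These laws depend neither on the bits nor on $z$.

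Playing arm $u$ has expected reward $(P_u^{\tau_u-1}f_u)(x_u)$ minus the expected value of $v_u$ at the state observed. We charge this last term one step later. If $k$ is the arm played last, the *effective reward* of playing $u$ is
$$\tilde r_z(\xi,u)=(P_u^{\tau_u-1}f_u)(x_u)-v_k(x_k).\tag{2}$$
Expected sums of actual and effective rewards differ by $O(1)$. Staying on arm $k$ earns $f_k(x_k)-v_k(x_k)$, and $v_k(x_k)$ acts as a fee for leaving it.

### C. Rule Systems

A *rule system* has a modulus $p$, finitely many rules $(i,\beta)$ with integers $\beta>p$ and $p\mid\beta i$, and a set $O$ of residues used by no rule. Rule $(i,\beta)$ takes any positive $n\equiv i\pmod p$ to the larger integer $\beta n/p$. An *output* is a number that can be reached from $2$ and has its residue in $O$.

**Lemma 1.** For every recursively enumerable set $\mathcal A$ of positive integers, there is a rule system whose outputs are numbers $n_a=3^a4^{t_a}$, one for each $a\in\mathcal A$.

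*Proof.* Take a counter machine [16] that nondeterministically counts up to some $a\ge1$ in two registers. It keeps the first register, runs a deterministic recognizer for $\mathcal A$ on the second, and on acceptance clears all registers but the first.

Give the first register the prime $3$, and give the other registers and the control states distinct primes above $3$. Encode a configuration as the product of a power of $4$, the state prime, and each register prime raised to the content of its register. Let $p$ be $4$ times the product of these odd primes.

The residue modulo $p$ determines the control state and which registers are zero. So each instruction multiplies the code by a rational number determined by the residue. A further power of $4$ makes this multiplier exceed $1$. Add a rule taking $2$ to four times the initial state prime, and let the last instruction remove the state prime. Let $O$ consist of the residues divisible by $4$ and by no state prime. ∎

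## IV. Construction of the Family

Fix a rule system. Arms 1 and 2 are *clocks*, and the difference of their ages stores a number. Arm 0 is the *home arm*. It offers the player chances to reset a clock, at prices that depend on the ages. Arm 3 serves to make the time spent on these resets cost exactly nothing.

### A. The Clocks and the Delay Arm

Let $L=2(\max\beta+p)+1$, and let $\mu>0$ be a small rational. Choose $\nu=4^{-N}$ such that $N+1\ge4$ is a power of $4$ and $2\nu\le\mu^L$. Consider the sequences
$$\tau^l\lambda^\tau\,1\{\tau\equiv i \bmod p\},\qquad 0\le l\le2,\quad \lambda\in\{\mu,\dots,\mu^L,\ \nu,\ \nu^2,\ \nu/4,\ \nu^2/16\}.\tag{3}$$
They satisfy the recurrence with characteristic polynomial $\prod_\lambda(t^p-\lambda^p)^3$. Its degree does not depend on $\mu$, and its roots have modulus at most $\mu$.

Divide these roots by $\mu$, take the companion matrix of the resulting polynomial, and multiply it by $\mu$. Call the result $A_0$. The $m\times m$ matrix $A=\operatorname{diag}(A_0,4\mu)$ is invertible and has norm $O(\mu)$. Since $4\mu$ is not an eigenvalue of $A_0$, there is a rational column vector $\omega$ with $\|\omega\|_\infty\le1$ such that the vectors $A^d\omega$ span $\mathbb R^m$.

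Let $b^S$ be a rational cyclic row vector of $A_0$, of norm at most $\mu$, followed by a zero. Let $b^D=(0,\dots,0,\mu)$. Each clock has the following states, where $1\le i\le m$.

| State $x$ | $D$ | $D^*$ | $S$ | $S^*$ | $H$ | $H^*$ | $\pm i$ |
|---|---|---|---|---|---|---|---|
| Class | exit | exit | soft | soft | hard | hard | hard |
| $\pi_1(x)$ | .05 | .05 | .25 | .05 | .50 | .05 | $.05/(2m)$ |
| $\pi_2(x)$ | .15 | .05 | .45 | .05 | .20 | .05 | $.05/(2m)$ |
| $b(x)$ | 0 | $b^D$ | 0 | $b^S$ | 0 | $-b^D-b^S$ | $\pm e_iA$ |

For a row vector $b$, put
$$\psi_k(b)=\pi_k+\tfrac12\sum_i b_i(\delta_{+i}-\delta_{-i})+(b\omega)(\delta_D-2\delta_S+\delta_H),$$
and let $P_k(x,\cdot)=\psi_k(b(x))$. This matrix is positive for small $\mu$. The mean of $b(\cdot)$ under $\psi_k(b)$ is $bA$. Hence
$$P_k^{\tau_k}(x_k,\cdot)=\psi_k(b^k),\qquad b^k:=b(x_k)A^{\tau_k-1}.$$
We call $\mathbf b=(b^1,b^2)$ the *loads*, and write $\mathbf bA=(b^1A,b^2A)$.

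Set $v_k=0,\ 1000k,\ 20000$ on exit, soft and hard states respectively. Let $f_k=v_k$ on soft and hard states, and $f_k(D)=2000k-20000$. Choose $f_k(D^*)$ so that $\pi_1f_1=-10$ and $\pi_2f_2=-13$. Then $\psi_k(b)f_k=\pi_kf_k$ for every $b$.

Arm 3 is iid on an exit state, of probability $1/\Lambda$, and a hard state. Here $\Lambda$ is a large integer. On the hard state $f_3=v_3=20000$. On the exit state $v_3=0$, and $f_3$ is chosen so that its overall mean is $-15$.

In summary, entering arm 1, 2 or 3 costs exactly 10, 13 or 15. Staying at a soft or hard state is free. Staying at an exit state costs at least 16000.

### B. Excursions

An *excursion* consists of $d\ge1$ plays of arms 1 to 3, followed by a play of arm 0. It earns the fees above and a *return reward* $G(d)$. To *visit* an arm is to play it until it shows an exit state. To *probe* it is to play it once, stop if the state is soft, and otherwise complete the visit. We use the following types, with $G=0$ where no value is listed.

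| Type | Return reward | Prescribed strategy |
|---|---|---|
| read-$j$, $1\le j\le\infty$ | $G(j)=-10^4$ if $j<\infty$ | Visit arm 1. If this took exactly $j$ plays, visit arm 2. |
| probe-$k$, $k=1,2$ | $G(1)=2000k$ | Probe arm $k$. |
| start | $G(1)=-10^4$, $G(2)=1200$ | Visit arm 2. If this took one play, probe arm 1. |
| delay | $G(d)=-8$ for $d\le30$ | Visit arm 3. |

**Lemma 2.** There is an absolute constant $\delta>0$ with the following property. Suppose that $1/\Lambda$ and the $l_1$ norms of all loads are at most $\delta$, and that each $G(d)$ is changed by at most $\delta$. Then at every point reached by the prescribed strategy, any strategy that takes another action loses at least $1$ in expectation. With $G$ unchanged, the prescribed strategies of probe-1, probe-2 and read-$\infty$ earn exactly $490$, $1787$ and $-10$, for all loads.

*Proof.* See Appendix A. ∎

We fix $\mu\le1/16$ small enough for positivity and for Lemma 2. Under a prescribed strategy, every expectation is *bi-affine*, meaning affine in each of $b^1,b^2$. Let $q_j(d\mid\mathbf b)$ be the probability that the read-$j$ strategy makes $d$ plays before returning.

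**Lemma 3.** The functions $q_j(d\mid\cdot)$, over all $j$ and $d$, span the bi-affine functions.

*Proof.* See Appendix B. ∎

### C. Tests and Their Prices

Call an information state *tame* if $\tau_0=1$ and each clock was last seen in an exit or soft state. Clock $k$ is *on* if $x_k=S^*$. If both clocks are on, the *stored number* is $|\tau_1-\tau_2|$. Write $k'=3-k$ and $[\lambda]_k=\lambda^{\tau_k}1\{x_k=S^*\}$.

Each *test* $s$ has an excursion type and a price $\Pi_s$.

1. For each rule $(i,\beta)$ and each $k\in\{1,2\}$, there is a *rule test* of type probe-$k$. With $X=[\mu^\beta]_k$ and $Y=[\mu^{\beta+p}]_{k'}$,
$$\Pi_s=X^2+Y^2-2XY\,1\{\tau_k-\tau_{k'}\equiv i \bmod p\}-[\mu^L]_{k'}.$$

2. The *opening test* has type probe-2 and
$$\Pi_s=\mu^{2L}\Big(1-2\mu^{\tau_1-2}(4\mu)^{\tau_2-3}\,1\{x_1=S^*,\,x_2=D^*\}\Big).$$

3. For each $k\in\{1,2\}$, there is an *output test* of type read-$\infty$. With $X=\tau_k[\nu]_k$ and $Y=[\nu/4]_{k'}$,
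$$\Pi_s=X^2+zY^2-(1+z)XY\,1\{(\tau_k-\tau_{k'})\bmod p\in O\}.$$

Because $b^S$ is cyclic for $A_0$, each sequence (3), evaluated at $\tau_k$ and multiplied by $1\{x_k=S^*\}$, is a linear function of $b^k$ on tame states. So is $(4\mu)^{\tau_k}1\{x_k=D^*\}$. Splitting by the residues of both ages shows that each price agrees on tame states with a bi-affine function of the loads. We fix such an extension, with rational coefficients that are affine in $z$.

### D. The Home Arm

Some states of arm 0 are *cards*, each with an excursion type. There is one card for each test, one start card, one delay card, and finitely many reading cards. The other states are *idle*.

A *round* runs from just after one play of arm 0 through the next such play. It has length $d+1$, where $d=0$ if the player stays. It leads from an information state $\xi$ to a state $\xi'$, with home states $x$ and $x'$. Play is *regular* if the player:

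- stays at idle states;
- makes the prescribed excursion at cards other than tests;
- at a test, either *declines* by staying or *accepts* by making the prescribed excursion.

**Lemma 4.** One can choose $P_0$ and $\Lambda$ and then, for every sufficiently small rational $\theta>0$, functions $f_0,v_0$ affine in $z$ with rational coefficients, such that the following hold. Below, $\Gamma$ is bounded, and $U$, $\kappa>0$ and $\pi_*>0$ do not depend on $\theta$ or $z$.

(a) In a regular round,
$$E\Big[\sum\tilde r_z+\Gamma(\xi')\Big]=\Gamma(\xi)-\theta\,\Pi_s(\xi)\,1\{\text{a test } s \text{ is accepted}\}.$$

(b) At any point reached by regular play, consider a continuation that takes an irregular action and ends the round in bounded time. Its conditional expectation of $\sum\tilde r_z+\Gamma(\xi')$ is at least $1$ below that of some regular continuation.

(c) In a regular round, $E[d+1+U(x')]=U(x)+\kappa$.

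(d) Given any history, a play of arm 0 shows the start card with probability $\pi_*$.

(e) At some idle state $f_0$ is not constant in $z$, and $v_0=0$ at the start card.

*Proof.* See Appendix C. ∎

Property (c) says that every regular round has the same effective length. This must hold exactly. Prices decay exponentially with the ages, so any residual cost of time would swamp them in a long computation.

The initial information state has arm 0 at an idle state with age 1, both clocks last seen in $D$, and arm 3 last seen in its exit state.

## V. Analysis of the Optimal Average Reward

### A. Solving the Optimality Equation

A *launch* is a start excursion whose first two plays show $D^*$ on arm 2 and $S^*$ on arm 1. Given the start card, it has probability $1/400$ for all loads. It leaves the clocks in the *launch position*
$$(x_1,\tau_1)=(S^*,2),\qquad (x_2,\tau_2)=(D^*,3).$$
Regular play reaches this position in no other way.

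Let $J(\xi)$ be the supremum, over regular policies, of the expected sum of $-\theta\Pi_s$ over the tests accepted before the next launch. By Lemma 4(d), the number of rounds until a launch has uniformly bounded mean. Hence $0\le J\le C\theta$ with $C$ independent of $\theta$, and $J$ is the unique bounded solution of
$$J(\xi)=\max E\big[-\theta\Pi_s1\{\text{accept}\}+J(\xi')1\{\text{no launch}\}\big].\tag{4}$$
The maximum is over the one or two regular choices. The *loss* of a choice is the amount by which it falls short of this maximum.

The quantity $W(z)=E[J(\xi')\mid\text{launch}]$ does not depend on the loads before the launch. Define
$$g(z)=\frac{\pi_*W(z)}{400\,\kappa}.$$

**Lemma 5.** If $\theta$ is small enough, then for all $T$ and all $z,z'\in[2,3]$:

(i) every policy satisfies $E_{z'}\sum_{t\le T}\tilde r_z\le Tg(z)+C$;

(ii) $|V_T(z)-Tg(z)|\le C$;

(iii) the regret of a regular policy is at most $C$ plus the expected total loss of the rounds begun by time $T$.

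*Proof.* Put
$$h(\xi)=\Gamma(\xi)+J(\xi)+\frac{W}{400}1\{x\text{ is the start card}\}-gU(x).$$
By Lemma 4(a), (c), (d) and by (4), a regular round satisfies
$$E\Big[\sum\tilde r_z-g(d+1)+h(\xi')\Big]=h(\xi)-\text{loss}.\tag{5}$$
The terms $\pi_*W/400$ and $-g\kappa$ cancel here.

We have $h-\Gamma=O(\theta)$ and $0\le g=O(\theta)$. Regular continuations have bounded expected length. So for small $\theta$, Lemma 4(b) shows that the left side of (5) does not decrease if play from the first irregular action onward is replaced by a suitable regular continuation. That side is therefore at most $h(\xi)$ for every way of playing a round of bounded length.

Given any policy, close its last round by playing arm 0 at time $T+1$, and sum over rounds. This gives (i). The value $z'$ is irrelevant because it affects only the bits.

For a regular policy, sum (5) through the round containing $T$, whose expected overshoot is bounded. Its expected reward is at least $Tg-C$ minus its expected total loss. Applying this to a policy with zero loss gives (ii), and (iii) follows. ∎

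We fix such a $\theta$, which completes the construction.

### B. Characterizing the Optimal Decisions

The *threshold rule* $\mathcal T_z$ is the regular policy that accepts a test exactly when $\Pi_s<0$. Regular play keeps the state at the start of each round tame.

**Lemma 6.** The rule $\mathcal T_z$ has zero loss at every tame state.

*Proof.* Consider a test that probes clock $k$, and let $\tau'$ be the age of the other clock. Call the test *legal* in two cases:

- it is the opening test, and the clocks are in the launch position;
- it belongs to a rule $(i,\beta)$, a number $n\equiv i$ is stored, clock $k$ is the older one, and $\tau'=\beta n/p$.

We claim that
$$\Pi_s\ \begin{cases}=-\mu^{L\tau'}&\text{if the test is legal,}\\ \ge\mu^{L\tau'}/2&\text{if it is not legal and the other clock is on,}\\ \ge0&\text{otherwise.}\end{cases}\tag{6}$$
For a rule test, $X=Y>0$ is equivalent to both clocks being on with $\beta(\tau_k-\tau')=p\tau'$. If this fails, or the residue is wrong, the quadratic part of the price is at least $(1-\mu)^2Y^2$. Then (6) follows from $L>2(\beta+p)$. For the opening test, the ages are distinct and at least 2. Hence $\mu^{\tau_1-2}(4\mu)^{\tau_2-3}\le1/4$ unless $(\tau_1,\tau_2)=(2,3)$.

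Regular play creates a stored number only when such a test is accepted, the probe shows $S^*$, and the other clock is on. The new number is then $\tau'$. Stays and delay excursions preserve a stored number. All other rounds erase it.

An output test can have a negative price only if both clocks are on and the residue is in $O$. In that case
$$\Pi_s=Y^2(\rho-1)(\rho-z),\qquad \rho=X/Y.\tag{7}$$
If clock $k$ is the younger one, then $\rho>3$. Otherwise, with stored number $n$ and younger age $\tau'$,
$$\rho=(n+\tau')\,4^{\tau'-Nn}.\tag{8}$$
This grows by a factor above 4 at each step, so at most one age $\tau'$ gives $1<\rho<3$. At that age
$$-\Pi_s\le Y^2\le XY\le(2\nu)^{n+\tau'}\le\mu^{L(n+\tau')}.$$

Let $J'\ge0$ be the value of $\mathcal T_z$ for the objective that defines $J$. It is zero unless a number is stored or the clocks are in the launch position. From a stored number, $\mathcal T_z$ makes legal probes with strictly increasing targets and then accepts at most one output test. Summing a geometric series gives
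$$J'\le2\theta\mu^{L\max(\tau',\,n+1)}\tag{9}$$
when $n$ is stored and $\tau'$ is the younger age.

We check that $J'$ satisfies (4) at each test.

- If $\Pi_s\ge0$, accepting is worth at most 0. Indeed, a newly stored number $\tau'$ is worth at most $2\theta\mu^{L(\tau'+1)}$ by (9), and by (6) it costs at least $\theta\mu^{L\tau'}/2$.
- If the test is legal, accepting is worth at least $\theta\mu^{L\tau'}$. Declining is worth at most $2\theta\mu^{L(\tau'+1)}$.
- If it is an output test with $\Pi_s<0$, both choices lead to states with $J'=0$, since no rule applies to a residue in $O$. So accepting is better.

By uniqueness, $J'=J$ on tame states. ∎

### C. Placing the Breakpoints

For $a\ge1$, let $\rho_a\in[1,4)$ be $3^a$ divided by the appropriate power of 4, and put $I_a=[\rho_a-1/a,\ \rho_a]$. Since $\log_43$ is irrational, every nonempty open subinterval of $(2,3)$ contains some $I_a$.

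**Theorem 1.** Let $\mathcal A$ be recursively enumerable, with $I_a\subset(2,3)$ for all $a\in\mathcal A$. There are a family with four arms, constants $c_a>0$, and rationals $z_a\in I_a$ computable from $a\in\mathcal A$, such that
$$g(z)=g(2)+\sum_{a\in\mathcal A}c_a(z-z_a)^+.\tag{10}$$
Moreover, suppose that each round is played by $\mathcal T_{\tilde z}$ for some $\tilde z\in[2,3]$, which may vary between rounds. Then the loss of a round is at most $C|z-\tilde z|$. It is zero if no $z_a$ lies in the closed interval between $z$ and $\tilde z$.

*Proof.* Apply the construction to the rule system of Lemma 1. Threshold rules accept only legal probes, so the numbers they store are reachable from 2. Conversely, each reachable number is stored after a launch with positive probability, because every observation has positive probability.

Write $(N+1)n_a=\rho_a4^i$. Then $i>a/2$. At the age $\tau'=Nn_a-i\ge2$, formula (8) gives
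$$\rho=\rho_a-i4^{-i}=:z_a.$$
Since $i4^{-i}\le1/(2i)$, we have $z_a\in I_a$.

By (7), the output test at this age pays $\theta Y^2(z_a-1)(z-z_a)^+$ under $\mathcal T_z$. No output test pays at any other age. The probability of meeting this test between one launch and the next is positive and does not depend on $z$. The payments from legal probes do not depend on $z$ either. Lemma 6 now gives (10).

The rules $\mathcal T_z$ and $\mathcal T_{\tilde z}$ can differ only at such a test, and only if $z_a$ lies between $z$ and $\tilde z$. Both choices there lead to $J=0$. The loss is therefore $\theta Y^2(z_a-1)|z-z_a|\le C|z-\tilde z|$. ∎

## VI. Learning with Listed Estimates

Regular play reveals $z$ without extra exploration. Let $x$ be the idle state of Lemma 4(e), and let $y$ be the start card. Record the bit whenever two consecutive plays show $x$ and then $y$. By (1), the recorded bits are iid, and their mean is a nonconstant affine function of $z$.

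From any point of regular play, at most two exit observations bring the player back to arm 0. So each block of four plays produces a record with conditional probability bounded below. For a small rational $c_0>0$, at least $\lceil c_0t\rceil$ records exist before time $t$, except with probability $Ce^{-ct}$.

Define $\hat z_t$ by averaging the first $\lceil c_0t\rceil$ records, inverting the affine function and clipping to $[2,3]$. Put $\hat z_t=2$ if there are too few records. Hoeffding's inequality gives
$$P_z(|\hat z_t-z|>u)\le Ce^{-ctu^2},\qquad 0<u\le1.\tag{11}$$

The following policy is specified by a list $w_1,w_2,\dots$ in $[2,3]$ and rationals $w_{i,t}\in[2,3]$ with $|w_{i,t}-w_i|\le t^{-2}$.

> **Threshold Rule with Listed Estimates (TLE).** In a round that begins at time $t$:
> 1. Compute $\hat z_t$.
> 2. Find the least $i\le t$ with $|w_{i,t}-\hat z_t|\le2t^{-1/4}$, and set $\tilde z=w_{i,t}$. If there is none, set $\tilde z=\hat z_t$.
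> 3. Play the round by $\mathcal T_{\tilde z}$.

Let $Z=\{z_a:a\in\mathcal A\}$.

**Lemma 7.** TLE has bounded regret at every $z$ that is in the list or outside the closure of $Z$. With the empty list, its regret is at most $C\sqrt T$ for all $z$ and $T$.

*Proof.* We use Lemma 5(iii) and Theorem 1. By (11), the probabilities of the events $|\hat z_t-z|>t^{-1/4}$ are summable, so these events contribute a bounded loss. Outside them, $|\tilde z-z|\le3t^{-1/4}$.

If $z\notin\overline Z$, the loss is then zero for large $t$. If $z$ is in the list, let $i$ be its first index. For large $t$ the earlier entries are rejected and $i$ is selected, so the loss is at most $Ct^{-2}$.

With the empty list, the expected loss is at most $C\sum_{t\le T}E_z|\hat z_t-z|=O(\sqrt T)$. ∎

## VII. Analysis of the Regret of Algorithms

### A. A Lower Bound Near a Breakpoint

**Lemma 8.** Let $Q\subset[2,3]$ be an open interval containing a point $z_a\in Z$. There is $c>0$ such that, for all large $T$, every policy has $R^\alpha(T;z)\ge c\sqrt T$ at some $z\in Q$.

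*Proof.* Put $z_\pm=z_a\pm u$. The effective reward is affine in $z$, with bounded slope $\dot r(\xi,\cdot)$. Let $D_\pm=E_{z_\pm}\sum_{t\le T}\dot r$.

The state trajectories have the same law under both parameters. Given them, the bits are independent, with means in $[-1/2,1/2]$ that differ by $O(u)$. The Kullback–Leibler divergence up to time $T$ is therefore $O(Tu^2)$. Pinsker's inequality gives $|D_+-D_-|\le C_1uT^{3/2}$.

By Lemma 5(i),
$$E_{z_\pm}\sum_{t\le T}\tilde r_{z_\pm}=E_{z_\pm}\sum_{t\le T}\tilde r_{z_a}\pm uD_\pm\le Tg(z_a)\pm uD_\pm+C.$$
By (10), $g(z_+)+g(z_-)-2g(z_a)\ge c_au$. With Lemma 5(ii) this yields
$$R^\alpha(T;z_+)+R^\alpha(T;z_-)\ge c_auT-C_1u^2T^{3/2}-C.$$
Take $u=c_a/(2C_1\sqrt T)$. ∎

### B. Choice of the Set $\mathcal A$

The family depends on $\mathcal A$, while we want $\mathcal A$ to depend on how algorithms behave in the family. We avoid this circularity by treating all families at once.

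Enumerate all triples $e=(\alpha,F,\varphi)$, where $\alpha$ is a program for a player, $F$ is a family, and $\varphi$ is a program for a function on the positive integers. The programs need not halt. Fix a computable sequence $Q_{1,0},Q'_1,Q_{2,0},Q'_2,\dots$ of disjoint intervals in $(2,3)$ that converge to the point 2. All intervals in this subsection are closed, rational and nondegenerate.

Run the following procedure for all $e$ in parallel. Stage $j=0,1,\dots$ has three steps.

1. Find $a$ with $I_a$ in the interior of $Q_{e,j}$, and put $a$ into $\mathcal A$.
2. Search for $T>j$ and an interval $Q\subset Q_{e,j}$, of at most half the length, such that in the family $F$
$$\min_{z\in Q}R^\alpha(T;z)>\sqrt T/\varphi(T).\tag{12}$$
3. If the search succeeds, set $Q_{e,j+1}=Q$ and continue.

The search is effective. For fixed $T$, the function $V_T(z)$ is the maximum of finitely many rational polynomials. If $\alpha$ is an algorithm, its action probabilities are computable reals, so its expected reward is a polynomial with computable coefficients. The left side of (12) can then be approximated to any accuracy. Dovetailing over $T$, $Q$ and the accuracy finds a solution whenever $\varphi$ is total and a solution exists. For other triples the search may run forever, which does no harm.

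In addition, if the $e$th Turing machine halts on the empty input, put into $\mathcal A$ one $a$ with $I_a$ in the interior of $Q'_e$. The resulting set $\mathcal A$ is recursively enumerable. Let $F^*$ be the family given by Theorem 1.

### C. The Separation

**Theorem 2.** The four-armed family $F^*$ has the following properties.

(i) For every $z$, the rule $\mathcal T_z$ has regret at most $C$ at $z$. It is an algorithm when $z$ is rational.

(ii) There is a policy, independent of $z$ and $T$, with $\sup_TR(T;z)<\infty$ for every $z\in[2,3]$. It can be computed with an oracle for the halting problem.

(iii) For every algorithm $\alpha$, even one that is told the horizon, and every computable function $\varphi(T)\to\infty$, there is a computable $z\in[2,3]$ such that
$$R^\alpha(T;z)>\sqrt T/\varphi(T)\quad\text{for infinitely many }T.$$

(iv) There is an algorithm with $R(T;z)\le C\sqrt T$ for all $z$ and $T$.

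*Proof.* Part (i) follows from Lemmas 5 and 6. Part (iv) is Lemma 7 with the empty list.

For (ii), let $w^{(e)}$ be the limit of the left endpoints of the intervals $Q_{e,j}$. If procedure $e$ gets stuck, take its last left endpoint. The breakpoint added at stage $j$ lies in $Q_{e,j}$. So the breakpoints from procedure $e$ are finite in number or converge to $w^{(e)}$. Hence
$$\overline Z\subset Z\cup\{2\}\cup\{w^{(e)}:e\ge1\}.$$
Use this countable set as the list in TLE. Lemma 7 gives bounded regret at every $z$.

The set $Z$ can be enumerated. A halting oracle tells whether each stage ends, and so computes $w^{(e)}$ to any accuracy, uniformly in $e$. Thus it computes the policy.

For (iii), consider the triple $e=(\alpha,F^*,\varphi)$. At stage $j$, step 1 places a breakpoint of $F^*$ in the interior of $Q_{e,j}$. By Lemma 8 and $\varphi(T)\to\infty$, for large $T$ the regret exceeds $\sqrt T/\varphi(T)$ at an interior point. By continuity it does so on an interval. Therefore every search succeeds.

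The intervals $Q_{e,j}$ shrink to a computable point $z$. By (12), for each $j$ the regret at this point exceeds $\sqrt T/\varphi(T)$ for some $T>j$. ∎

**Corollary 1.** Given a rational interval $Q\subset[2,3]$, it is undecidable whether $\inf_\alpha\sup_{z\in Q}R^\alpha(T;z)$ in $F^*$ is $O(1)$ or $\Theta(\sqrt T)$, even under the promise that one of the two holds.

*Proof.* Take $Q=Q'_e$. If machine $e$ does not halt, $Q$ contains no breakpoint. By Theorem 1 and Lemma 5, the rule $\mathcal T_{\tilde z}$ for any rational $\tilde z\in Q$ then has bounded regret uniformly on $Q$. If the machine halts, apply Lemma 8 and Theorem 2(iv). ∎

**Remark 1.** Theorem 2 does not conflict with the logarithmic bound of [1], whose proof uses a positive gap between the best action and the others. In $F^*$, accepting and declining a rule test are tied when both clocks are stationary. The theorem does limit the approach of [1, Section VIII], which drops the uniqueness assumption and uses the horizon. No computable tuning of it can give regret $O(T^\gamma)$ with $\gamma<1/2$ at every $z$, even if $\gamma$ and the constant may depend on $z$.

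**Remark 2.** The separation concerns guarantees that hold at every instance. By Lemma 7, TLE with the empty list already has bounded regret outside a countable set. The bad parameter of any given algorithm is computable, so it can be added to the list of another algorithm. That algorithm then has a bad parameter of its own.

**Remark 3.** Partial observation is essential to this construction. In a finite communicating MDP whose mean rewards are affine in $z$, the optimal average reward is the maximum of finitely many affine functions. The list of breakpoints is then finite.

## VIII. Conclusion

We showed that in uncontrolled restless bandits the best instance-dependent regret depends on whether the player must be a program. With four finite arms and one unknown number, a policy can have bounded strong regret everywhere, while every algorithm has nearly square-root regret somewhere. This happens although the optimal decisions for a known parameter follow an explicit threshold rule. The arms we use have very many states. It remains open whether the same separation occurs with two-state arms, or with only two arms.

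## Appendix A: Proof of Lemma 2

All effective rewards in an excursion other than $G$ are nonpositive. The prescribed continuation is always worth at least $-24$. Leaving a hard state, staying at an exit state, or returning when $G$ is near $-10^4$ is worth less than $-9000$. We may therefore ignore these actions.

We compare the other actions using the unchanged $G$ and nominal probabilities. The nominal (exit, soft) probabilities are $(0.1,0.3)$ for arm 1, $(0.2,0.5)$ for arm 2, and $(0,0)$ for arm 3. The true conditional probabilities differ from these by $O(\delta)$, and so does each bound below.

*Read-$j$.* At the outset the prescribed strategy earns at least $-10-13(0.1)=-11.3$. Another first arm earns at most $-13$. At an exit after $j$ plays, arm 2 earns $-13$ and arm 3 at most $-15$. At any other exit, returning earns 0 and going on earns at most $-10$. At a soft state, staying earns at least $-13$ and leaving at most $-1000$.

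*Probe-$k$.* A first arm earns at most $E(G(1)-\text{leaving fee})^+$ less its entry fee. For $k=1$ this is $490,\ 387,\ -15$ for arms 1, 2, 3. For $k=2$ it is $1290,\ 1787,\ -15$. The prescribed strategy attains the bound for arm $k$.

If its first play shows an exit or soft state, returning earns at least 1000 and anything else at most 0. Later comparisons are as for read-$\infty$. The load changes the prescribed value by $(b^k\omega)(2000k-2\cdot1000k)=0$, which gives the exact values.

*Start.* Apart from fees for switching to it, the second play is worth $0.1(1200)+0.3(200)=180$ on arm 1. It is worth $0.2(1200)=240$ on arm 2, and 0 on arm 3.

Suppose that the first play is on arm 2. At an exit, arm 1 earns 170 and arm 3 earns $-15$. At a soft state, staying earns 240 and leaving less than $-1800$. Beginning with arm 2 thus earns $-13+0.2(170)+0.8(240)=213$. Beginning with arm 1 earns at most $-10+0.1(227)+0.9(180)=174.7$, and with arm 3 at most $-15$.

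After the second play, returning earns 1200 at an exit, 200 at a soft state of arm 1, and $-800$ at a soft state of arm 2. Continuing earns at most 0, and staying at a soft state attains 0. Later comparisons are as for read-$\infty$.

*Delay.* Arm 3 earns $-15$. A visit to a clock costs at least 10 and ends within 30 plays with probability at least $1-0.9^{30}>0.95$. In that event at least 8 more is lost, and abandoning the visit costs more still. So beginning with a clock earns at most $-17.6$. At an exit, returning earns at least $-8$ and going on at most $-10$.

Every gap is at least $1.7$, so it remains at least 1 for small $\delta$. ∎

## Appendix B: Proof of Lemma 3

Let $p_k(d\mid b)$ be the probability that a visit to clock $k$, begun with load $b$, lasts $d$ plays. We first show that these functions span the affine functions of $b$.

If they do not, some nonzero pair $(t,b)$ gives a signed initial law $t\pi_k+(\psi_k(b)-\pi_k)$ under which every visit length has measure zero. Summing over lengths gives $t=0$. Length one gives $b\omega=0$. The law is then supported on the hard states $\pm i$, and one step later it equals $\psi_k(bA)-\pi_k$. By induction $bA^d\omega=0$ for all $d$. Hence $b=0$, a contradiction.

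For finite $j$ and $d\ge1$,
$$q_j(j+d\mid\mathbf b)-q_\infty(j+d\mid\mathbf b)=p_1(j\mid b^1)\,p_2(d\mid b^2A^j).$$
Since $A$ is invertible, these products span the bi-affine functions. ∎

## Appendix C: Proof of Lemma 4

Expectations under prescribed strategies are computed from finite absorbing Markov chains with rational entries. So all linear systems below have rational data, and we take rational solutions.

**Step 1: The cards.** By Lemma 3, each price has a finite expansion
$$\Pi_s(\mathbf bA^{-1})=\sum_{j,d}R_s(j,d)\,q_j(d\mid\mathbf b),\tag{13}$$
with $R_s$ affine in $z$. For each $j$ that occurs, introduce *twin* reading cards $s_j^+,s_j^-$ of type read-$j$. Change their return rewards by $\pm\frac{\theta}{2\epsilon}R_s(j,\cdot)$, where $\epsilon$ is fixed in Step 2. We take $\theta$ small enough that these changes are at most $\delta$ and $|\theta\Pi_s|\le1$. The test, start and delay cards keep the unchanged return rewards of their types.

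Set $v_0=-10$ at reading cards and $v_0=0$ at the start card. At the delay card and at each test, let $v_0$ be the value of the prescribed excursion, which does not depend on the loads. For a card $\ell$ that is not a test, let $\Gamma(\ell,\mathbf b)$ be the value of its prescribed excursion minus $v_0(\ell)$. Thus $\Gamma=0$ at the delay card. At a read-$j$ card with unchanged return reward, $\Gamma=-13p_1(j\mid b^1)$, which is 0 for $j=\infty$.

We add further reading cards so that
$$\sum_{\text{non-test cards }\ell}\Gamma(\ell,\mathbf b)=0\quad\text{for all }\mathbf b.\tag{14}$$
The sum over the cards introduced so far is bi-affine. It does not depend on $\theta$ or $z$, because the changes at twins cancel. Expand its negative by Lemma 3. Spread the coefficients over so many copies of the corresponding reading cards that each change is at most $\delta$.

The total is now the sum of the terms $-13p_1(j\mid b^1)$ of the new cards, which is affine in $b^1$. Cancel it in the same way using copies of read-$\infty$ cards. This gives (14). Write $G_\ell$ for the return reward assigned to card $\ell$.

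**Step 2: The transition matrix.** Consider the prescribed strategy of a card $\ell$ other than the delay card. The functions $\mathbf b\mapsto P(d=i\mid\mathbf b)$ lie in a finite-dimensional space, so $E[d\mid\mathbf b]$ is a finite linear combination of them. Hence there is a finitely supported function $Y_\ell$, with $Y_\ell(0)=0$, such that
$$E[Y_\ell(d)\mid\mathbf b]=E[d\mid\mathbf b]\quad\text{for all }\mathbf b.\tag{15}$$
Use the same function for cards of the same type. For the delay card, denoted $\partial$, put $Y_\partial=0$. Let all $G_\ell$ and $Y_\ell$ vanish beyond $M_0$, and put $M=2M_0+2$.

The states of arm 0 are the triples $(\ell,i,\sigma)$, where $\ell$ is a card, $0\le i\le M$ and $\sigma=\pm1$. Identify the card $\ell$ with $(\ell,0,+)$. All other states are idle. Let $\pi$ be the uniform law, $\pi_*$ the mass of one state, and $\epsilon=\pi_*/2$. Put $\Delta_{\ell,i}=\delta_{(\ell,i,+)}-\delta_{(\ell,i,-)}$, with $\Delta_{\ell,i}=0$ for $i>M$. Define $P=P_0$ by
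$$P((\ell,i,\sigma),\cdot)=\pi+\sigma\Big[\epsilon\Delta_{\ell,i+1}+\frac{Y_\ell(i+1)-Y_\ell(i)}{\Lambda(2\epsilon)^i}\Delta_{\partial,0}+\epsilon\,1\{i=0,\ \ell\text{ a test}\}\sum_j(\delta_{\ell_j^+}-\delta_{\ell_j^-})\Big].$$
This matrix is positive for large $\Lambda$, and $\pi P=\pi$ by antisymmetry in $\sigma$. For a card $\ell$ that is not a test, induction on $d\ge1$ gives
$$P^d(\ell,\cdot)=\pi+\tfrac12(2\epsilon)^d\Delta_{\ell,d}+\frac1\Lambda\sum_{i=1}^d\big(Y_\ell(i)-Y_\ell(i-1)\big)(2\epsilon)^{d-i}\Delta_{\partial,d-i}.\tag{16}$$
For a test there is one more term. It is $\epsilon\sum_j(\delta_{\ell_j^+}-\delta_{\ell_j^-})$ when $d=1$. Since twins have the same $Y$, for $d\ge2$ it is
$$\tfrac\epsilon2(2\epsilon)^{d-1}\sum_j\big(\Delta_{\ell_j^+,d-1}-\Delta_{\ell_j^-,d-1}\big).$$
Every row of $P$ gives the start card mass $\pi_*$, which proves (d).

**Step 3: The rewards.** Put $f_0=v_0$ at tests and $f_0=-B'$ at other cards. At idle states put
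$$f_0(\ell,i,\sigma)=v_0(\ell,i,\sigma)=B+\sigma\eta(\ell,i),\qquad \eta(\ell,0)=0.$$
Given $B$, choose $B'$ so that $\pi f_0=0$. This choice does not depend on $\eta$, and $B'\to\infty$ as $B\to\infty$.

By (2), the return reward after card $\ell$ is $(P^df_0)(\ell)$. We require it to equal $G_\ell(d)$ for all $d\ge1$. By (16), this is a triangular system in which $\eta(\ell,d)$ has coefficient $(2\epsilon)^d$. Solve it first for the delay card, then for the other non-test cards, and then for the tests. The solutions vanish beyond $M_0$, $2M_0+1$ and $2M_0+2$ respectively, so $M$ is large enough. They are affine in $z$. Some $G_\ell$ depends on $z$, hence so does some $\eta(\ell,i)$. This proves (e).

As $\Lambda\to\infty$ with $B$ fixed, the numbers $\eta(\ell,i)$ and $(P^df_0)(x)$, $d\ge1$, converge to limits that do not depend on $B$. The convergence is uniform in $z$ and in the permitted $\theta$. We can therefore choose $B$, and then $\Lambda\ge1/\delta$, so that $B'\ge1000$ and
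$$v_0(x)\ge2+\sup_{d\ge1}|(P^df_0)(x)|\quad\text{at every idle state }x.\tag{17}$$

**Step 4: Properties (a) and (b).** For a test $s$, put $\Gamma((s,0,\sigma),\mathbf b)=\sigma\theta\Pi_s(\mathbf b)$. Put $\Gamma=0$ at the remaining idle states. By (14), $\Gamma(\cdot,\mathbf b)$ has mean zero under $\pi$. It is also annihilated by $\Delta_{\partial,0}$ and by every $\Delta_{\ell,i}$ with $i\ge1$.

For $d\ge2$, each $P^d(x,\cdot)-\pi$ is a combination of these signed measures. Arm 0 is independent of the other arms, so $\Gamma(\xi')$ has conditional mean zero after any excursion. This proves (a) for excursions. In particular, an accepted test earns $0=\Gamma(\xi)-\theta\Pi_s$.

Staying at a test or an idle state earns 0 and changes the loads to $\mathbf bA$. At $(s,0,\sigma)$, formula (13) gives
$$E\,\Gamma(\xi')=\sigma\epsilon\sum_j\big(\Gamma(s_j^+,\mathbf bA)-\Gamma(s_j^-,\mathbf bA)\big)=\sigma\theta\Pi_s(\mathbf b).$$
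After a stay at any other state, $E\,\Gamma(\xi')=0$. This completes (a).

For (b), Lemma 2 covers every departure from a prescribed excursion, including a wrong first arm. Leaving an idle state is worth at most $-2$ by (17), while staying is worth at least $-1$. Staying at a non-test card is worth at most $-B'+23$, while its excursion is worth at least $-14$.

**Step 5: Property (c).** Let
$$U(x)=\Lambda\sum_{i\ge0}\big(P^i(x,\partial)-\pi_*\big),$$
which is a finite sum. In a regular round with $d$ plays away from arm 0, formula (16) gives
$$U(x)-(P^{d+1}U)(x)=\Lambda\,1\{x=\partial\}-\Lambda\pi_*+Y_x(d),$$
where the last term is 0 when $d=0$.

The expectation of $\Lambda\,1\{x=\partial\}+Y_x(d)$ equals $E[d]$. This is immediate for a stay. It holds for the delay card because a visit to arm 3 has mean length $\Lambda$, and for the other cards by (15). Hence $E[d+1+U(x')]=U(x)+1+\Lambda\pi_*$, which is (c) with $\kappa=1+\Lambda\pi_*$. ∎
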